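# False Minimizers in Scalar and Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The second-order sufficient conditions in Dini derivatives of Ginchev, Guerraggio and Rocca are valid for $\mathcal C^{1,1}$ functions. We ask how many points can satisfy them without being local weak minimizers, when the derivative has only a concave modulus of continuity $\omega$ with $\omega(t)/t\to\infty$ as $t\to+0$. For a scalar function on $\mathbb R^m$, $m\ge2$, these false minimizers lie on countably many Lipschitz hypersurfaces, and for every such $\omega$ they can have positive $(m-1)$-dimensional Hausdorff measure.

For $f:\mathbb R^m\to\mathbb R^n$, $m,n\ge2$, ordered by a pointed closed convex cone with interior, they can have dimension $m$ for every such $\omega$. If the cone is polyhedral or $m\ge n$, they can have positive Lebesgue measure if and only if $\int_0^1dt/\sqrt{t\omega(t)}<\infty$. Finally, for $\mathcal C^{1,1}$ functions the points which satisfy the conditions and have Jacobian rank $k$ form a set of dimension at most $\min(m,2n-2-k)$. This bound is attained, while for twice differentiable functions the dimension is at most $k$.

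**Key words:** Vector optimization, $\mathcal C^{1,1}$ functions, Dini derivatives, Second-order conditions, Hausdorff dimension.

**Math. Subject Classification:** 90C29, 49J52, 28A78.

## 1 Introduction

Throughout, $C\subset\mathbb R^n$ is a pointed closed convex cone with nonempty interior, $S$ is the unit sphere, and $\dim$ is Hausdorff dimension. We consider the local solutions with respect to $C$ of the problem

$$f(x)\to\min,\qquad x\in\mathbb R^m,$$

where $f:\mathbb R^m\to\mathbb R^n$. In the scalar case $n=1$, $C=\mathbb R_+$, we write $\varphi$ for $f$.

Ginchev, Guerraggio and Rocca [5] ask for which functions second-order optimality can be tested with Dini derivatives, that is, along one straight line at a time. They prove that the test is valid for $\mathcal C^{1,1}$ functions and fails for Lipschitz ones. Bednařík and Pastor [2, 3] extend the positive result to $\ell$-stable functions, and Ivanov [9] gives a $\mathcal C^1$ function for which the test fails to detect correctly an isolated minimizer. All of this concerns a single reference point.

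Here we study the set of all points accepted by the test. A scalar function has at most countably many strict local minimizers, so one could expect the errors of the test to be rare too. They need not be, and their size depends on the regularity in different ways in scalar and in vector problems. To our knowledge this question has not been considered.

Section 2 states the problem, and Section 3 gives a construction used in both cases. Section 4 shows that for scalar functions of $m\ge2$ variables the errors reach their largest possible size under any non-Lipschitz modulus of the derivative. Section 5 contains the main result. For vector problems with $m,n\ge2$, and with $C$ polyhedral or $m\ge n$, an integral condition decides whether the errors can occupy positive volume. Section 6 finds the largest dimension of the accepted set for $\mathcal C^{1,1}$ functions, and Section 7 compares the results with earlier ones.

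## 2 Second-order conditions and false minimizers

Let $C'$ be the positive polar cone of $C$. Put

$$\Gamma=C'\cap S,\qquad D(y)=\max_{\xi\in\Gamma}\langle\xi,y\rangle .$$

The function $D$ is the oriented distance to $-C$. It is 1-Lipschitz, nonpositive exactly on $-C$, and negative exactly on $-\operatorname{int}C$. We fix $e\in\operatorname{int}C$, so that $\min_{\xi\in\Gamma}\langle\xi,e\rangle>0$.

A point $x$ is a *w-minimizer* if $D(f(y)-f(x))\ge0$ for $y$ near $x$. It is an *isolated minimizer of second order* if $D(f(y)-f(x))\ge A\|y-x\|^2$ for some $A>0$ and all $y$ near $x$.

For differentiable $f$ put $\Lambda(x)=\{\xi\in\Gamma\mid\xi f'(x)=0\}$. A direction $u\ne0$ is *critical* at $x$ if $f'(x)u\in-C$.

**Definition 1** *The set $T(f)$ consists of the points $x$ such that $\Lambda(x)\neq\emptyset$ and, for every critical direction $u$,*

$$\liminf_{t\to+0}\frac2{t^2}\max_{\xi\in\Lambda(x)}\langle\xi,f(x+tu)-f(x)\rangle>0. \tag{1}$$

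*The points of $T(f)$ which are not w-minimizers are called false minimizers. Their set is denoted by $F(f)$.*

In [5] condition (1) is written with the cluster points of $(2/t^2)(f(x+tu)-f(x)-tf'(x)u)$. For $\mathcal C^{1,1}$ functions this quotient is bounded, and the two forms agree. In general it may have no cluster points, so we use the lower limit. In the scalar case $x\in T(\varphi)$ means that $\varphi'(x)=0$ and that the lower Dini derivative $\varphi''_D(x,u)$ is positive for all $u\in S$.

**Theorem 1** ([5, Theorem 5]) *If $f$ is $\mathcal C^{1,1}$, then each point of $T(f)$ is an isolated minimizer of second order. In particular, $F(f)=\emptyset$.*

**Problem 1** *Given the regularity of $f$, determine how large the sets $F(f)$ and $T(f)$ can be.*

A *modulus* is a continuous, concave, increasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We put

$$L(t)=\omega(t)/t,\qquad\Omega(t)=\int_0^t\omega(s)\,ds.$$

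Then $L$ is nonincreasing and $t\omega(t)/2\le\Omega(t)\le t\omega(t)$. The modulus is *non-Lipschitz* if $L(t)\to\infty$ as $t\to+0$. A function is of class $\mathcal C^{1,\omega}$ if locally $\|f'(x)-f'(y)\|\le M\omega(\|x-y\|)$. This class contains $\mathcal C^{1,1}$. Below, $c$ and $M$ denote positive constants which may change from line to line.

**Lemma 1** *Let $\omega$ be a modulus, $K\subset\mathbb R^d$ a nonempty compact set, and $\rho(y)=\operatorname{dist}(y,K)$. Let $\bar y$ denote a point of $K$ nearest to $y$.*

a) *There is $\Phi\in\mathcal C^{1,\omega}$ with $c\,\Omega(\rho)\le\Phi\le M\Omega(\rho)$. In particular, $\Phi$ and $\Phi'$ vanish on $K$.*

b) *Let $g:K\to\mathbb R^s$ satisfy $\|g(x)-g(y)\|\le M\|x-y\|\,\omega(\|x-y\|)$. Then $g$ has a $\mathcal C^{1,\omega}$ extension with $g'=0$ on $K$ and $\|g(y)-g(\bar y)\|\le M\Omega(\rho(y))$. Consequently,*

$$\|g(y)-g(x)\|+\Phi(y)\ge c\big(\|g(\bar y)-g(x)\|+\Omega(\rho(y))\big),\qquad x\in K,\ y\in\mathbb R^d. \tag{2}$$

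**Proof** a) Let $\Delta$ be the regularized distance [14, Chapter VI, §2]. It is smooth off $K$, with $c\rho\le\Delta\le M\rho$, $\|\Delta'\|\le M$ and $\|\Delta''\|\le M/\rho$. Put $\Phi=\Omega(\Delta)$. Then $\Phi'=\omega(\Delta)\Delta'$ off $K$, and $\|\Phi'\|\le M\omega(\rho)$ everywhere. This gives the required estimate of $\Phi'(x)-\Phi'(y)$ when $\|x-y\|\ge\rho(x)/2$. Otherwise

$$\|\Phi'(x)-\Phi'(y)\|\le M\omega(\|x-y\|)+ML(\rho(x))\|x-y\|\le M\omega(\|x-y\|).$$

b) The Whitney–Glaeser theorem ([6], [14, Chapter VI]), applied to the jet $(g,0)$, gives an extension with $g'=0$ on $K$ and $\|g'(x)-g'(y)\|\le M\omega(\|x-y\|)$ on $\mathbb R^d$. Integration from $\bar y$ to $y$ and the triangle inequality give the rest. □

## 3 A function on a Cantor set

We construct a function on a large Cantor set which separates points along each fixed direction, although in dimension at least two it is far from injective. For vectors, $|\cdot|$ denotes the maximum norm.

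Fix $d\ge1$. For $j\ge1$ take integers $N_j\ge2$ and $A_j\ge2$, and numbers $\eta_j\in(0,1/2]$ and $a_j>0$, such that

$$A_j\to\infty,\qquad 8A_j^{d-1}a_j\le a_{j-1}\quad(j\ge2). \tag{3}$$

Put $\ell_0=1$, $p_j=\ell_{j-1}/N_j$ and $\ell_j=(1-\eta_j)p_j$. Let $K_1$ be the set of the sums $\sum_jp_jz_j$ with $z_j\in\{0,\dots,N_j-1\}$, and let $K=K_1^d$. Thus each interval of length $\ell_{j-1}$ is cut into $N_j$ equal parts, and the last fraction $\eta_j$ of each part is removed. The set $K_1$ is compact and nowhere dense.

Each $x\in K$ has a unique expansion $x=\sum_jp_jz_j(x)$ with digits $z_j(x)\in\{0,\dots,N_j-1\}^d$. Let $\mu$ be the probability measure on $K$ for which the digits are independent and uniformly distributed. Define

$$g(x)=\sum_{j\ge1}a_jp_j\lambda_j(z_j(x)),\qquad\lambda_j(z)=\sum_{i=1}^dA_j^{i-1}z_i .$$

We also use the function $\psi(s)=\int_0^s\operatorname{dist}(\sigma,K_1)^2d\sigma$. It is strictly increasing and $\mathcal C^{1,1}$, and

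$$\psi'(s)=0,\qquad|\psi(s+h)-\psi(s)|\le|h|^3\qquad(s\in K_1). \tag{4}$$

**Lemma 2** a) *If the digits of $x,y\in K$ first differ at level $j$, then*

$$\eta_jp_j\le|y-x|\le\ell_{j-1},\qquad|g(y)-g(x)|\le3A_j^{d-1}a_j\eta_j^{-1}|y-x|.$$

b) *Let $x\in K$, $u\ne0$ and $y=x+tu$. There is $c>0$ such that for each small $t>0$ either $\rho(y)\ge ct$, or for some $j=j(t)$*

$$\ell_{j-1}\ge ct\quad\text{and}\quad|g(\bar y)-g(x)|\ge c\,a_jt.$$

*In the second alternative $j(t)\to\infty$ as $t\to+0$.*

c) *If $\eta_j\to0$, each Borel set of positive $\mu$-measure has dimension $d$. If $\sum\eta_j<\infty$, it has positive Lebesgue measure.*

**Proof** a) Put $z=z_j(y)-z_j(x)\ne0$. Since $\sum_{k>j}(N_k-1)p_k\le\ell_j$, we have $|y-x|\le\ell_{j-1}$ and $|y-x-p_jz|\le\ell_j$. Hence

$$\eta_jp_j|z_i|\le|y_i-x_i|\le2p_j|z_i|\qquad\text{whenever }z_i\ne0. \tag{5}$$

By (3), for $k\ge2$ the $k$-th term of the series for $g$ lies between $0$ and $2A_k^{d-1}a_k\ell_{k-1}\le a_{k-1}p_{k-1}/4$. Also $a_kp_k\le a_{k-1}p_{k-1}/2$. So the series converges, and

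$$g(y)-g(x)=a_jp_j(\lambda_j(z)+\vartheta),\qquad|\vartheta|\le1/2. \tag{6}$$

The assertion follows from (5), (6) and $|\lambda_j(z)|\le2A_j^{d-1}|z|$.

b) Let $\alpha$ be the least of the nonzero $|u_i|$ and let $\beta=|u|$. Suppose $\rho(y)<\alpha t/2$. Since $K$ is a product, $\bar y_i=x_i$ when $u_i=0$. For the other coordinates

$$\alpha t/2\le|\bar y_i-x_i|\le3\beta t/2.$$

Let $j$ and $z$ correspond to the pair $x,\bar y$ as in a). Then $\ell_{j-1}\ge\alpha t/2$ and $\eta_jp_j\le3\beta t/2$, so $j\to\infty$ as $t\to+0$.

Let $i$ be the largest index with $z_i\ne0$. By (5), $\bar y_i\ne x_i$, whence $\alpha t\le4p_j|z_i|$. Therefore

$$|z|\le\frac{3\beta t}{2p_j}+1\le\frac{7\beta}\alpha|z_i|.$$

For small $t$ we have $A_j\ge56\beta/\alpha$. The terms of $\lambda_j(z)$ preceding the $i$-th then have a sum of absolute value at most $A_j^{i-1}|z_i|/4$. Thus $|\lambda_j(z)|\ge3|z_i|/4$, and (6) gives

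$$|g(\bar y)-g(x)|\ge a_jp_j|z_i|/4\ge\alpha a_jt/16.$$

c) The pieces of $K$ of level $j$ are translates of each other. So Lebesgue measure on $K$ equals $\prod_j(1-\eta_j)^d\,\mu$, which proves the second claim.

A cube of side $t\in[p_j,p_{j-1})$ meets at most $(3t/p_j)^d$ pieces of level $j$. Its $\mu$-measure is therefore at most $(3t)^d\prod_{k<j}(1-\eta_k)^{-d}$. Since $t<2^{1-j}$ and $\eta_k\to0$, this is at most $M_\varepsilon t^{d-\varepsilon}$ for each $\varepsilon>0$. The mass distribution principle gives the first claim. □

## 4 The scalar problem

For $m=1$ a scalar function obviously has no false minimizers. In the other dimensions we have the following answer to Problem 1.

**Theorem 2** *Let $m\ge2$.*

**(Upper Estimate)** *For each differentiable $\varphi:\mathbb R^m\to\mathbb R$, the set $T(\varphi)$ is covered by countably many Lipschitz hypersurfaces.*

**(Sharpness)** *For each non-Lipschitz modulus $\omega$ there is $\varphi\in\mathcal C^{1,\omega}$ such that $F(\varphi)$ has positive $(m-1)$-dimensional Hausdorff measure. Moreover, on a subset of $F(\varphi)$ of positive measure, $\varphi''_D(x,u)=+\infty$ for all $u\in S$.*

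**Proof of the Upper Estimate.** For $x\in T(\varphi)$ the closed sets

$$S_N(x)=\{u\in S\mid\varphi(x\pm tu)\ge\varphi(x)+t^2/N\ \text{ for }0<t\le1/N\},\qquad N=1,2,\dots,$$

cover $S$. By Baire's theorem one of them contains a cap from a fixed countable base of open caps. Hence $T(\varphi)$ is a countable union of sets $E$, each associated with one $N$ and one cap $V$, such that $\operatorname{diam}E\le1/N$ and $V\subset S_N(x)$ for all $x\in E$.

If $x,y\in E$ are distinct and $(y-x)/\|y-x\|\in V$, then $\varphi(y)>\varphi(x)>\varphi(y)$, which is impossible. So no chord of $E$ has its direction in $V\cup(-V)$. Therefore $E$ lies on a Lipschitz graph over the hyperplane orthogonal to the centre of $V$. □

**Proof of the Sharpness.** Use Section 3 with $d=m-1$, $A_j=j+1$ and $\eta_j=2^{-j}$. Choose $a_j\le1$ satisfying (3) and $A_j^{d-1}a_j/\eta_j\to0$. Then choose $N_j$ successively, so large that

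$$a_{j+1}^2L(\ell_j)\ge j. \tag{7}$$

By Lemma 2 a), $g$ is Lipschitz on $K$ and $|g(y)-g(x)|=o(|y-x|)$. Let $E\subset\mathbb R^m$ be the graph of $g$ over $K$, and let $\Phi$ be given by Lemma 1 a) for $E$. Put

$$\varphi(X)=\Phi(X)+\psi(X_1).$$

Then $\varphi\in\mathcal C^{1,\omega}$ and $\varphi'=0$ on $E$.

Fix $X=(x,g(x))\in E$ and $U=(u,v)\in S$. Let the distance $R$ from $X+tU$ to $E$ be attained at $(w,g(w))$. Note that $\|w-x\|\le2t$. If $v\ne0$, then for small $t$

$$R\ge|tv-(g(w)-g(x))|\ge t|v|/2.$$

If $v=0$, put $y=x+tu$. Then $\rho(y)\le R$, $\|\bar y-w\|\le2R$ and $|g(w)-g(x)|\le R$, so $|g(\bar y)-g(x)|\le MR$.

By Lemma 2 b), in all cases either $R\ge ct$, or $R\ge ca_jt$ with $ct\le\ell_{j-1}$ and $j\to\infty$. Accordingly, using (7),

$$\frac{2\Omega(R)}{t^2}\ge c^2L(ct)\qquad\text{or}\qquad\frac{2\Omega(R)}{t^2}\ge c^2a_j^2L(\ell_{j-1})\ge c^2(j-1).$$

Together with (4) this gives $\varphi''_D(X,U)=+\infty$. Thus $E\subset T(\varphi)$.

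For $\mu$-almost every $x$, the first coordinate of $z_j(x)$ is nonzero for infinitely many $j$. For these $j$ the points $y^j=x-p_j(1,0,\dots,0)$ belong to $K$ and tend to $x$, and

$$\varphi(y^j,g(y^j))=\psi(x_1-p_j)<\psi(x_1)=\varphi(X).$$

So $X\in F(\varphi)$. By Lemma 2 c), these points project onto a set of positive Lebesgue measure in $\mathbb R^{m-1}$. □

## 5 The vector problem

By Theorem 2, the false minimizers of a scalar function always form a Lebesgue null set. For vector functions this depends on the integral

$$I(\omega)=\int_0^1\frac{dt}{\sqrt{t\,\omega(t)}}.$$

**Theorem 3** *Let $m,n\ge2$ and let $\omega$ be a non-Lipschitz modulus.*

**(Existence)** *There is $f\in\mathcal C^{1,\omega}$ with $\dim F(f)=m$. If $I(\omega)<\infty$, it can be chosen so that $F(f)$ contains a set of positive Lebesgue measure.*

**(Negligibility)** *Let $I(\omega)=\infty$ and $f\in\mathcal C^{1,\omega}$. If $C$ is polyhedral, then $F(f)$ is a null set. If $m\ge n$, then for any $C$ the whole set $T(f)$ is null.*

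**Corollary 1** *Let $m,n\ge2$, $C=\mathbb R^n_+$ and $p>0$, and let $\omega(t)=t\log^p(1/t)$ near zero. Then a $\mathcal C^{1,\omega}$ function can have false minimizers on a set of positive measure if and only if $p>2$.*

### 5.1 Large sets of false minimizers

**Proof of the Existence.** Use Section 3 with $d=m$. Put $L_j=L(2^{-j})$. Then $L_j\to\infty$, and $I(\omega)<\infty$ is equivalent to $\sum L_j^{-1/2}<\infty$.

Take integers $A_j\ge2$ with $A_j\le A_{j+1}\le2A_j$ and $A_j\to\infty$, and put $N_j=8(2A_j)^{d-1}$. We let $A_j$ grow so slowly that $N_jL_j^{-1/2}\to0$ and, when $I(\omega)<\infty$, that $\sum N_jL_j^{-1/2}<\infty$. Set

$$\eta_j=\min(1/2,\,N_jL_j^{-1/2}),\qquad a_j=\ell_{j-1}.$$

Condition (3) holds because $a_{j-1}/a_j\ge N_{j-1}\ge8A_j^{d-1}$. For all large $j$, since $p_j\le2^{-j}$,

$$3A_j^{d-1}a_j\eta_j^{-1}\le N_j^2p_j\eta_j^{-1}=\eta_jp_jL_j\le\omega(\eta_jp_j).$$

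By Lemma 2 a), $g$ satisfies the hypothesis of Lemma 1 b). Extend it, and take $\Phi$ for the set $K$.

Since $C$ is pointed and the sphere of $\mathbb R^n$ is connected, there is $b\notin C\cup(-C)$. Then $D(b)>0$ and $D(-b)>0$. Hence $D(sb+\sigma e)\ge c(|s|+\sigma)$ for $s\in\mathbb R$ and $\sigma\ge0$. Define

$$f(x)=g(x)\,b+\big(\Phi(x)+\psi(x_2)\big)\,e .$$

At $x\in K$ we have $f'(x)=0$ and $\Lambda(x)=\Gamma$. For $u\in S$ and $y=x+tu$, inequalities (2) and (4) give

$$D(f(y)-f(x))\ge c\big(|g(\bar y)-g(x)|+\Omega(\rho(y))\big)-Mt^3.$$

As $a_j=\ell_{j-1}$, each alternative of Lemma 2 b) bounds the expression in parentheses below by $ct^2$. Thus $K\subset T(f)$.

Let $w^j=(A_j,-1,0,\dots,0)$, so that $\lambda_j(w^j)=0$. The events "$z_j(x)+w^j$ is an admissible digit" are independent, with probabilities $(1-A_j/N_j)(1-1/N_j)\ge1/4$. For $\mu$-almost every $x$, infinitely many of them occur. The corresponding points $y^j=x+p_jw^j$ lie in $K$, tend to $x$, and satisfy $g(y^j)=g(x)$. Hence

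$$f(y^j)-f(x)=\big(\psi(x_2-p_j)-\psi(x_2)\big)e\in-\operatorname{int}C.$$

So $\mu$-almost every point of $K$ is a false minimizer, and Lemma 2 c) completes the proof. □

### 5.2 Null sets of false minimizers

In this subsection $I(\omega)=\infty$. The modulus may behave very differently at different scales, so we first select suitable ones. Put

$$\tau(r)=\sqrt{\Omega(r)},\qquad G=\{r\in(0,1]\mid L(r)\le r^{-1/3}\}.$$

We have $1/\tau(r)\ge1/\sqrt{r\omega(r)}$, while $1/\tau(r)\le\sqrt2\,r^{-5/6}$ on $(0,1]\setminus G$. Therefore

$$\int_{G\cap(0,r_0)}\frac{dr}{\tau(r)}=\infty\qquad\text{for each }r_0>0. \tag{8}$$

For small $r$ we have $r\le\tau(r)\le r\sqrt{L(r)}$. Hence

$$\frac{\omega(\tau(r))^2}{\tau(r)}=\tau(r)L(\tau(r))^2\le rL(r)^{5/2}\le r^{1/6}\qquad\text{for small }r\in G. \tag{9}$$

**Lemma 3** *Let $h$ be an $\mathbb R^n$-valued $\mathcal C^{1,\omega}$ function on an open interval. Then the set of all $s$ such that*

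$$h'(s)=0,\qquad\liminf_{G\ni r\to0}\frac{\|h(s+\tau(r))-h(s)\|}{\Omega(r)}>0$$

*is null.*

**Proof** This set is a countable union of compact sets $Z$ with the following properties, for some $c,r_0>0$ depending on $Z$. The interval $J=[\min Z,\max Z+\tau(r_0)]$ lies in the domain of $h$, and

$$\|h(s+\tau(r))-h(s)\|\ge c\,\Omega(r)\qquad\text{for }s\in Z,\ r\in G\cap(0,r_0].$$

Suppose that one such $Z$ has positive measure. Let the components of $J\setminus Z$ have left endpoints $\alpha_i\in Z$ and lengths $\gamma_i$. Since $h'=0$ on $Z$, the integral of $\|h'\|$ over the $i$-th component is at most $M\Omega(\gamma_i)$. Thus, for $s\in Z$ and $r\in G\cap(0,r_0]$,

$$c\,\Omega(r)\le M\sum_{\alpha_i\in[s,s+\tau(r)]}\Omega(\gamma_i).$$

After decreasing $c$ we may replace $\Omega(\gamma_i)$ here by $\min(\Omega(\gamma_i),\Omega(r))$. Now integrate over $s\in Z$. Each index $i$ occurs for a set of $s$ of measure at most $\tau(r)$. Dividing by $\tau(r)$, we get a constant $c_1>0$ such that

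$$c_1\tau(r)\le\sum_i\min(\Omega(\gamma_i),\Omega(r))=\int_0^r\nu(\sigma)\omega(\sigma)\,d\sigma,\qquad r\in G\cap(0,r_0],$$

where $\nu(\sigma)$ is the number of $i$ with $\gamma_i>\sigma$.

Given any $r\le r_0$, apply this at the largest point of $G\cap(0,r]$. Since $\tau'=\omega/(2\tau)$, we obtain

$$c_1\int_{G\cap(0,r)}\frac{\omega(\sigma)}{2\tau(\sigma)}\,d\sigma\le\int_0^r\nu(\sigma)\omega(\sigma)\,d\sigma\qquad\text{for all }r\le r_0.$$

Such a family of inequalities is preserved when both integrands are multiplied by a nonnegative nonincreasing function. This is Hardy's lemma, proved by writing the function as an integral of indicators of intervals $(0,r)$. Multiplying by $1/\omega$ gives

$$\frac{c_1}2\int_{G\cap(0,r_0)}\frac{d\sigma}{\tau(\sigma)}\le\int_0^{r_0}\nu(\sigma)\,d\sigma\le\sum_i\gamma_i<\infty,$$

contrary to (8). □

**Proof of the Negligibility.** We first associate with each point $x$ in question an orthogonal projection $P$ of $\mathbb R^n$, taken from a fixed finite family, such that:

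**1°.** $P\xi=\xi$ for all $\xi\in\Lambda(x)$.

**2°.** The space $\ker Pf'(x)$ contains a nonempty relatively open set of critical directions.

If $m\ge n$ and $x\in T(f)$, take the identity. Indeed, $\Lambda(x)\ne\emptyset$ implies $\operatorname{rank}f'(x)\le n-1<m$.

Let now $C'$ be generated by $\xi_1,\dots,\xi_q$, and let $x\in F(f)$. There is a critical direction $u^0$, for otherwise $\min_{u\in S}D(f'(x)u)>0$ and $x$ would be a w-minimizer. Let $P$ project onto the span of those $\xi_i$ for which $\langle\xi_i,f'(x)u^0\rangle=0$. For the other generators this product is negative. They therefore cannot occur in a nonnegative combination which represents an element of $\Lambda(x)$, and 1° follows. Also, all vectors of $\ker Pf'(x)$ near $u^0$ are critical, which gives 2°.

Fix $P$ and $k<m$, and put $Q=Pf$. It suffices to show that the set $Y$ of the points of $T(f)$ with properties 1°, 2° and $\operatorname{rank}Q'(x)=k$ is locally null.

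Near a point of $Y$, take $k$ components of $Q$ with independent gradients. Complete them by $m-k$ coordinate functions to a diffeomorphism $\theta$ of a neighbourhood $W$. Both $\theta^{-1}$ and $H=Q\circ\theta^{-1}$ are $\mathcal C^{1,\omega}$. For $x\in Y\cap W$,

$$\ker Q'(x)=\theta'(x)^{-1}(\{0\}\times\mathbb R^{m-k}).$$

By 2° there is a nonzero rational vector $v\in\{0\}\times\mathbb R^{m-k}$ such that $u=\theta'(x)^{-1}v$ is critical. Put $z=\theta(x)$. Then $H'(z)v=0$ and

$$\|\theta^{-1}(z+tv)-(x+tu)\|\le Mt\omega(t).$$

For $\xi\in\Lambda(x)$ we have $\xi Q'(x)=0$ by 1°, so $\|\xi Q'\|\le M\omega(t)$ on the segment joining these two points. Using 1° and (1), we get for small $t$

$$\|H(z+tv)-H(z)\|\ge\max_{\xi\in\Lambda(x)}\langle\xi,f(x+tu)-f(x)\rangle-Mt\omega(t)^2\ge ct^2-Mt\omega(t)^2.$$

By (9), the last term is $o(t^2)$ when $t=\tau(r)$ and $r\in G$. Therefore $z$ belongs to the Borel set

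$$Z_v=\Big\{z\ \Big|\ H'(z)v=0,\ \liminf_{G\ni r\to0}\frac{\|H(z+\tau(r)v)-H(z)\|}{\Omega(r)}>0\Big\}.$$

By Lemma 3, $Z_v$ meets each line parallel to $v$ in a null set, so it is null by Fubini's theorem. There are countably many $v$, and $\theta^{-1}$ is locally Lipschitz. Hence $Y\cap W$ is null. □

**Remark 1** Theorem 3 does not decide whether $F(f)$ must be null when $I(\omega)=\infty$, $2\le m<n$ and $C$ is not polyhedral. In that case the critical directions may form a single ray, and the reduction to countably many families of curves is not available.

## 6 The accepted points of a $\mathcal C^{1,1}$ function

For $\mathcal C^{1,1}$ functions only the part of Problem 1 concerning $T(f)$ remains. Let $T_k(f)$ be the set of the points of $T(f)$ where $f'$ has rank $k$. Necessarily $0\le k\le\min(m,n-1)$.

**Theorem 4** *Let $m,n\ge1$ and $0\le k\le\min(m,n-1)$.*

**(Upper Estimates)** *If $f$ is $\mathcal C^{1,1}$, then*

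$$\dim T_k(f)\le\min(m,\,2n-2-k).$$

*The points of $T_k(f)$ at which $f'$ is differentiable form a set of dimension at most $k$.*

**(Sharpness)** *For each $C$ there is a $\mathcal C^{1,1}$ function with $\dim T_k(f)=\min(m,2n-2-k)$.*

**Proof of the Upper Estimates.** We may assume $k<m$. Put $s=n-1-k$ and let $x^0\in T_k(f)$. Since $\Lambda(x^0)\neq\emptyset$, the vector $e$ is not in the image of $f'(x^0)$. So we can choose linear coordinates $\mathbb R^n=\mathbb R^k\times\mathbb R^s\times\mathbb R$ in which $e=(0,0,1)$ and the first $k$ components of $f$ have independent gradients at $x^0$.

After a local $\mathcal C^{1,1}$ change of variables, $f$ becomes

$$H(z',z'')=(z',h(z),l(z))$$

on a box in $\mathbb R^k\times\mathbb R^{m-k}$, with $H$ bounded and $H'$ Lipschitz. By Theorem 1, the part of $T_k(H)$ coming from $T_k(f)$ is a countable union of sets $E$ with the following property. For some $A>0$,

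$$D(H(w)-H(z))\ge A\|w-z\|^2 \tag{10}$$

whenever $z\in E$ and $w$ is a point of the box with $\|w-z\|\le\operatorname{diam}E$.

Divide the range of $z'$ into $O(\delta^{-k})$ cells of diameter at most $\delta$. Fix a cell and a point $a$ in it. Let $z,w\in E$ lie over this cell, and put $\sigma=\|w''-z''\|$. The vectors

$$H(a,w'')-H(a,z'')\qquad\text{and}\qquad H(z',w'')-H(z',z'')$$

differ by at most $M\delta\sigma$. If $\sigma\ge2M\delta/A$, then (10) yields

$$D(H(a,w'')-H(a,z''))\ge A\sigma^2/2.$$

By symmetry we may assume $l(a,w'')\le l(a,z'')$. Subtracting a nonnegative multiple of $e$ does not increase $D$, so

$$\|h(a,w'')-h(a,z'')\|\ge c\sigma^2\ge c\delta^2 .$$

As $h$ takes values in a bounded subset of $\mathbb R^s$, a $(2M\delta/A)$-separated family of such points $z''$ has $O(\delta^{-2s})$ elements. Thus $E$ is covered by $O(\delta^{-k-2s})$ balls of radius $O(\delta)$. Since $k+2s=2n-2-k$, the first estimate follows.

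The map $B=\partial H/\partial z''$ vanishes at all points of rank $k$. Suppose that $f'$ is differentiable at the point corresponding to $z\in E$. Then $B$ is differentiable at $z$, and for $v\ne0$

$$H(z',z''+tv)-H(z)=\tfrac12t^2\big(B'(z)(0,v)\big)v+o(t^2).$$

Since $z$ is an isolated minimizer of second order, $B'(z)(0,v)\ne0$. For $w\in E$ near $z$, the relation $0=B'(z)(w-z)+o(\|w-z\|)$ therefore gives $\|w''-z''\|\le M_z\|w'-z'\|$. Splitting according to $M_z$ and to the size of the neighbourhood, we cover these points $z$ by countably many Lipschitz graphs over subsets of $\mathbb R^k$. □

**Proof of the Sharpness.** Put $q=m-k$ and $s=n-1-k$. Suppose first that $K\subset\mathbb R^q$ is compact and that $g:K\to\mathbb R^s$ satisfies

$$c\|x-y\|^2\le\|g(x)-g(y)\|\le M\|x-y\|^2. \tag{11}$$

Apply Lemma 1 with $\omega(t)=t$. Then (2) gives

$$\|g(y)-g(x)\|+\Phi(y)\ge c\|y-x\|^2,\qquad x\in K,\ y\in\mathbb R^q. \tag{12}$$

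Choose $\xi_0\in\operatorname{int}C'$, identify $\xi_0^\perp$ with the orthogonal sum $\mathbb R^k\oplus\mathbb R^s$, and put

$$f(x',x'')=x'+g(x'')+\Phi(x'')e.$$

If $x''\in K$, then $f'(x)u=u'$. So the rank is $k$, and the critical directions have $u'=0$, because $\xi_0^\perp\cap(-C)=\{0\}$. The set $\Lambda(x)$ contains the normalizations of $\xi_0+v$ for all small $v\in\mathbb R^s$. Thus (12) implies (1), and $\mathbb R^k\times K\subset T_k(f)$.

If $q=0$ or $s=0$, take $K=\{0\}$. Otherwise let $N\ge4$ be even and put $N_*=\min((N/2)^q,(N^2/2)^s)$. Choose distinct vectors $\alpha_1,\dots,\alpha_{N_*}\in[0,N-1]^q$ and distinct vectors $\beta_1,\dots,\beta_{N_*}\in[0,N^2-1]^s$, all with even integer coordinates. Define $K$ and $g$ by

$$x=\sum_{j\ge1}\alpha_{i_j}N^{-j},\qquad g(x)=\sum_{j\ge1}\beta_{i_j}N^{-2j}.$$

If two index sequences first differ at $j$, then

$$N^{-j}\le|x-y|\le N^{1-j},\qquad N^{-2j}\le|g(x)-g(y)|\le N^{2-2j}.$$

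So (11) holds. The self-similar set $K$ has dimension $\log N_*/\log N$, which tends to $\min(q,2s)$ as $N\to\infty$.

Translate these sets so that they have disjoint neighbourhoods tending to infinity, and join the corresponding functions $g$ and $\Phi$ with smooth cut-offs. The resulting $f$ is $\mathcal C^{1,1}$, and $\dim T_k(f)\ge k+\min(q,2s)=\min(m,2n-2-k)$. □

**Example 1** *There is a $\mathcal C^{1,1}$ function $f:\mathbb R^3\to\mathbb R^2$ whose global Pareto set with respect to $\mathbb R^2_+$ is an arc of dimension two contained in $T(f)$, and whose Pareto front is a segment.*

Indeed, Assouad [1, Section 4] constructs a curve $\gamma:[0,1]\to\mathbb R^3$ with $\|\gamma(s)-\gamma(t)\|$ comparable to $|s-t|^{1/2}$. Its image $K$ has dimension two, and $g=\gamma^{-1}$ satisfies (11). Put

$$f=(g+\lambda\Phi,\,-g+\lambda\Phi).$$

For large $\lambda$, Lemma 1 shows that $f(y)-f(\bar y)\in\operatorname{int}\mathbb R^2_+$ whenever $y\notin K$. By (12), each point of $K$ is globally efficient and belongs to $T(f)$. Finally, $f(K)=\{(t,-t)\mid0\le t\le1\}$.

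## 7 Comparison results

Bednařík and Pastor [2, 3] weaken the $\mathcal C^{1,1}$ hypothesis to $\ell$-stability, a Lipschitz type condition on the directional derivatives at the reference point. Example 1 of [5] and Example 2 of [9] show, at a single point, that some such hypothesis is needed. Theorems 2 and 3 show that for $m\ge2$ no non-Lipschitz modulus of continuity can replace it. They also measure the failure, and identify the weaker condition $I(\omega)=\infty$ under which the vector test is still correct almost everywhere, for polyhedral cones or $m\ge n$.

The upper estimate in Theorem 2 uses the Baire category argument by which Slobodnik [12] covers the discontinuities of a linearly continuous function with Lipschitz hypersurfaces; see also Zajíček [16]. That theory does not involve differentiable functions or quadratic growth. The summation over complementary intervals in Lemma 3 is in the spirit of the Marcinkiewicz integral [14, Chapter I].

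Since Smale [13], the Pareto set of $n$ smooth objectives has been described as an object of dimension at most $n-1$, under genericity, rank or strong convexity assumptions; see Lovison and Pecci [10], Gebken, Peitz and Dellnitz [4], and Hamada et al. [8]. By Theorem 4, the second-order sufficient conditions alone preserve this count for $\mathcal C^2$ functions. In the class $\mathcal C^{1,1}$ the dimension can be as large as $\min(m,2n-2)$.

Functions which are not constant on an arc of critical points go back to Whitney [15] and were studied by Norton [11]. The idea of obtaining them from Assouad's embedding and Whitney's extension theorem is due to Hajłasz [7]. Example 1 uses this idea, and adds the term $\Phi$ to turn the arc into the Pareto set.
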